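# The optimal number of measurements for Riemannian recovery of hierarchical tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rauhut, Schneider and Stojanac showed that the Riemannian gradient iteration recovers a low rank hierarchical tensor locally, provided that the measurement map has the tensor restricted isometry property (TRIP) and the iteration stays away from tensors of lower rank. They asked whether the logarithmic factors in their bounds on the number of Gaussian measurements are needed. We determine this number up to universal constants, for every dimension tree, all mode sizes and all ranks. If the component tensors have $p_\alpha$ entries and $p=\sum_\alpha p_\alpha$, then local contraction by a factor $\rho$ at all low rank tensors holds exactly when the number of measurements is at least of order $\rho^{-2}\sum_\alpha p_\alpha\log(ep/p_\alpha)$. The same expression is the threshold for the TRIP. For tensor trains of order $d$, mode size $n$ and rank $r$ the sum is of order $dnr^2\log d$, and for the Tucker format it is of order $r^d+dnr\log d$. The convergence theorem allows noise and overestimated ranks. Its radius is explicit, independent of the tree, and optimal up to a constant factor.

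## 1 Introduction

Low rank tensor recovery asks for a tensor $\mathbf u\in\mathcal H_d=\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_d}$ from measurements $\mathbf b=\mathcal A\mathbf u\in\mathbb R^m$, where $m$ is much smaller than $n_1\cdots n_d$. The hierarchical formats [6, 7], which include the Tucker format and tensor trains (TT) [13], are a natural model for this task. A tensor of multi-linear rank at most $\mathbf r$ is stored as one small component tensor at each node of a tree. One hopes that $m$ need not be much larger than the total size of these components.

Rauhut, Schneider and Stojanac [15] proved local linear convergence of the *Riemannian gradient iteration* (RGI) under the condition $\delta_{3\mathbf r}<1$ on the restricted isometry constant of $\mathcal A$. Their neighborhood is not explicit, and it must avoid the tensors of lower rank. For Gaussian maps they state that $\delta_{\mathbf r}\le\delta$ with high probability if

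$$m\ge C\delta^{-2}(r^d+dnr)\log d\quad\text{(Tucker)},\qquad m\ge C\delta^{-2}dnr^2\log(dr)\quad\text{(TT)}.$$

Among their open problems are the necessity of the logarithmic factors and the robustness of the RGI.

Both parts of this theory have since been developed. For binary trees, the sufficient condition $m\ge C\delta^{-2}(dr^3+dnr)\log(dr)$ was proved in [16]. Quantitative convergence results for Riemannian methods are available in the Tucker format [4, 23] and for tensor trains of known rank [3, 14]. Closest to our convergence theorem is the work of Luo and Zhang [12], who allow noise and overestimated ranks in the Tucker format, with constants that depend on $d$. Covering and sketching bounds for general polynomial models are due to Zhang and Kileel [21, 22].

Less is known about lower bounds beyond the dimension count. For tensors of rank one, the factor $\log d$ is familiar from the injective norm of random tensors, see [2, 17] and the packing argument of Lin and Lu [9]. We know of no matching upper and lower bounds for general ranks.

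In this article we close the gap in every hierarchical format. Let $p_\alpha$ be the number of entries of the component at the node $\alpha$, after redundant rank constraints have been removed, and put

$$p=\sum_\alpha p_\alpha,\qquad \Lambda=\sum_\alpha p_\alpha\log\frac{ep}{p_\alpha}.$$

Our main result, Theorem 13, says that an order of $\rho^{-2}\Lambda$ Gaussian measurements is necessary and sufficient for the RGI to contract by the factor $\rho$ near every tensor of rank at most $\mathbf r$. Theorem 11 gives the same threshold for the TRIP. It also shows that every linear map with $\delta_{2\mathbf r}\le1/2$ has $m\ge c\Lambda$.

For tensor trains, therefore, the factor $\log d$ is necessary and the factor $\log r$ is not. In the Tucker format, $\log d$ is necessary for the factor matrices but not for the core. There we obtain convergence from $O(r^d+dnr\log d)$ measurements, whereas any result that assumes $\delta_{2\mathbf r}<1$ needs at least $(2r)^d$ measurements when $2r\le n$.

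The lower bound is the main difficulty. We construct a random hierarchical tensor whose matricisations have nearly flat spectra, and we estimate its small ball probabilities node by node. Random orthonormal components and the second moment calculation in Lemma 7 are standard in quantum information theory [5, 11]. To treat all trees and ranks, we have to change the distribution at nodes where the ranks grow quickly. The upper bound uses the tensor power argument known from Welch [20] and Alon [1], together with a count of monomials. A related use of Hilbert functions appears in [22].

Throughout, $c$ and $C$ are positive universal constants, and $\asymp$ denotes equality up to such constants.

## 2 Hierarchical tensors

### 2.1 Dimension trees and multi-linear rank

Let $d\ge2$, let $n_i\ge2$ for all $i$, and put $D=\{1,\dots,d\}$. A *dimension tree* $\mathbb T$ has root $D$ and leaves $\{1\},\dots,\{d\}$. Each interior node is the disjoint union of its sons, of which there are at least two. We write $\mathbf U^\alpha$ for the matricisation of $\mathbf u$ whose rows are indexed by the modes in $\alpha$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ the operator norm.

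For positive integers $\mathbf r=(r_\alpha)_{\alpha\in\mathbb T}$ with $r_D=1$, let

$$\mathcal M_{\le\mathbf r}=\{\mathbf u\in\mathcal H_d:\operatorname{rank}\mathbf U^\alpha\le r_\alpha\text{ for all }\alpha\in\mathbb T\}.$$

Put $N_\alpha=n_i$ for a leaf $\alpha=\{i\}$. For an interior node, let $N_\alpha$ be the product of the ranks of its sons. If $\alpha$ is a son of $\gamma$, let $M_\alpha=N_\gamma/r_\alpha$ be the product of the ranks of the brothers of $\alpha$.

**Definition 1.** The format $(\mathbb T,\mathbf r)$ is *reduced* if

- (R1) $r_\alpha\le N_\alpha$ for all $\alpha$, and $r_\alpha\le r_\gamma M_\alpha$ whenever $\alpha$ is a son of $\gamma$;
- (R2) $r_\alpha<N_\alpha$ for every interior node $\alpha\ne D$.

For a reduced format we set

$$p_\alpha=r_\alpha N_\alpha,\qquad p=\sum_{\alpha\in\mathbb T}p_\alpha,\qquad\omega(x)=x\log\frac{ep}{x},\qquad\Lambda=\sum_{\alpha\in\mathbb T}\omega(p_\alpha).$$

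Every set $\mathcal M_{\le\mathbf r}$ comes from a reduced format. Indeed, $\operatorname{rank}\mathbf U^\alpha$ is submultiplicative under disjoint unions and invariant under taking complements. If an inequality in (R1) fails, we may therefore lower $r_\alpha$ to its right-hand side without changing $\mathcal M_{\le\mathbf r}$. If $r_\alpha=N_\alpha$ at an interior node $\alpha\ne D$, its constraint is redundant, and we delete the node and attach its sons to its father. Both operations decrease $\sum_\alpha r_\alpha$, so the process terminates. From now on the format is reduced.

The number $\Lambda/p-1$ is the Shannon entropy of $(p_\alpha/p)_\alpha$. Since $|\mathbb T|<2d$, we have $p\le\Lambda\le p\log(2ed)$.

**Proposition 2.** *Let $n_i=n$ for all $i$.*

- (a) *In the Tucker format with all ranks equal to $r\le n$, we have $\Lambda\asymp r^d+dnr\log d$.*
- (b) *For a binary tree with $d\ge3$ and all non-root ranks equal to $r$, where $2\le r\le n$, we have $\Lambda\asymp(dnr+dr^3)\log d$.*
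- (c) *For tensor trains with $d\ge8$ and all TT ranks at most $r\le n^{d/4}$, we have $\Lambda\asymp dnr^2\log d$.*

*Proof.* In (a), $p=r^d+dnr$ and $\Lambda=\omega(r^d)+\omega(dnr)+dnr\log d$. The claim follows from $x\le\omega(x)\le p$ for $0<x\le p$.

In (b) and (c) the upper bounds follow from $\Lambda\le p\log(2ed)$. For the lower bounds, note that $j$ nodes with $p_\alpha=x$ contribute at least $jx\log(ej)$ to $\Lambda$. In (b) there are $d$ nodes of size $nr$, there are $d-2$ nodes of size $r^3$, and the root has size $r^2$.

In (c), reduction gives the rank $s_i=\min\{r,n^i,n^{d-i}\}$ at $\{1,\dots,i\}$ and the rank $\min\{n,s_{i-1}s_i\}$ at $\{i\}$. Deleting redundant nodes does not change the sizes of the others, and all sizes are at most $nr^2$. At least $d/4$ indices $i$ satisfy $s_{i-1}=s_i=r$. For each of them, the leaf $\{i\}$ has size $nr^2$ if $n\ge r^2$. If $n<r^2$, the node $\{1,\dots,i\}$ is retained and has size $nr^2$. ∎

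### 2.2 Hierarchical representation and nested projections

Given components $\mathbf B_\alpha\in\mathbb R^{N_\alpha\times r_\alpha}$, put $\mathbf F_\alpha=\mathbf B_\alpha$ at the leaves and $\mathbf F_\alpha=(\bigotimes_\beta\mathbf F_\beta)\mathbf B_\alpha$ at interior nodes, where $\beta$ runs through the sons of $\alpha$. The map $\tau(\mathbf B)=\mathbf F_D$ is multi-linear, and its range is $\mathcal M_{\le\mathbf r}$ [7]. A representation is *orthonormal* if $\mathbf B_\alpha^T\mathbf B_\alpha=\mathbf I$ for all $\alpha\ne D$. Every tensor in $\mathcal M_{\le\mathbf r}$ has one: proceeding from the leaves, extend the column spaces of its matricisations to nested spaces of dimensions $r_\alpha$.

Fix an orthonormal representation. Let $S_\alpha$ be the range of $\mathbf F_\alpha$. Let $W_\alpha=\bigotimes_\beta S_\beta$ at interior nodes and $W_{\{i\}}=\mathbb R^{n_i}$, so that $S_\alpha\subset W_\alpha$. Enumerate the non-root nodes as $\alpha_1,\dots,\alpha_L$, with sons before fathers.

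The orthogonal projections $P_{S_\alpha}\otimes I$ of $\mathcal H_d$ commute. Let $\Pi_t$ be the product of the first $t$ of them, and put $\Pi_0=I$, $\Pi=\Pi_L$ and $Q_t=\Pi_{t-1}-\Pi_t$. Then $\Pi$ projects onto $W_D$, and

$$I=\Pi+Q_1+\dots+Q_L\tag{1}$$

is a decomposition into mutually orthogonal projections.

Every node preceding $\alpha=\alpha_t$ is either contained in $\alpha$ or disjoint from it. Hence there is an orthogonal projection $\mathbf R_t$, acting on the modes outside $\alpha$, such that in the $\alpha$-matricisation

$$\Pi_{t-1}:\mathbf X\mapsto P_{W_\alpha}\mathbf X\mathbf R_t,\qquad Q_t:\mathbf X\mapsto(P_{W_\alpha}-P_{S_\alpha})\mathbf X\mathbf R_t.\tag{2}$$

### 2.3 Hierarchical singular value decomposition and truncation

The truncation $\mathbf H_{\mathbf r}(\mathbf y)$ is computed by successive singular value decompositions. For $t=1,\dots,L$, let $S_{\alpha_t}\subset W_{\alpha_t}$ be spanned by $r_{\alpha_t}$ leading left singular vectors of the $\alpha_t$-matricisation of $\Pi_{t-1}\mathbf y$. Ties, including those among zero singular values, are resolved arbitrarily within $W_{\alpha_t}$. The result $\mathbf H_{\mathbf r}(\mathbf y)=\Pi\mathbf y$ comes with an orthonormal representation.

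By (2) and the Eckart–Young theorem, $\|Q_t\mathbf y\|\le\operatorname{dist}(\mathbf y,\mathcal M_{\le\mathbf r})$. This gives the usual quasi-optimality [6, 13],

$$\|\mathbf H_{\mathbf r}(\mathbf y)-\mathbf y\|\le\sqrt L\,\operatorname{dist}(\mathbf y,\mathcal M_{\le\mathbf r}).\tag{3}$$

We also need an estimate that does not depend on $L$. For $\mathbf u\ne0$, let $\sigma(\mathbf u)$ be the smallest *nonzero* singular value among the matrices $\mathbf U^\alpha$, $\alpha\ne D$.

**Lemma 3.** *Let $0\ne\mathbf u\in\mathcal M_{\le\mathbf r}$, $\sigma=\sigma(\mathbf u)$ and $\varepsilon=\|\mathbf y-\mathbf u\|\le\sigma/6$. Then*

$$\|\mathbf H_{\mathbf r}(\mathbf y)-\mathbf u\|^2\le\frac{\varepsilon^2}{1-9\varepsilon^2/\sigma^2}.$$

*Proof.* Put $\mathbf e=\mathbf y-\mathbf u$ and $s=3\varepsilon/\sigma\le1/2$. We show by induction on $t$ that

$$(1-s^2)\|Q_t\mathbf u\|^2\le\|Q_t\mathbf e\|^2.\tag{4}$$

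The induction hypothesis gives $\|(I-\Pi_{t-1})\mathbf u\|\le2\varepsilon\le\sigma/3$. Let $\alpha=\alpha_t$, and let $\mathbf X$, $\mathbf E$ and $\mathbf Y=\mathbf X+\mathbf E$ be the $\alpha$-matricisations of $\Pi_{t-1}\mathbf u$, $\Pi_{t-1}\mathbf e$ and $\Pi_{t-1}\mathbf y$. By (2), $\operatorname{rank}\mathbf X\le\operatorname{rank}\mathbf U^\alpha\le r_\alpha$. Weyl's inequality then shows that all nonzero singular values of $\mathbf X$ are at least $2\sigma/3$.

Let $P=P_{S_\alpha}$, and let $P'$ project onto the row space of $P\mathbf Y$. Then $(I-P)\mathbf Y=\mathbf Y(I-P')$. This matrix has operator norm at most $\varepsilon$, because $\operatorname{rank}\mathbf X\le r_\alpha$. Hence $\|\mathbf X(I-P')\|_{\rm op}\le2\varepsilon$.

The matricisation of $Q_t\mathbf u$ is $\mathbf Z=(I-P)\mathbf X$. It satisfies $\mathbf Z=\mathbf Z\mathbf X^\dagger\mathbf X$, where $\mathbf X^\dagger$ is the pseudoinverse. Therefore

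$$\|\mathbf Z(I-P')\|\le\|\mathbf Z\|\cdot\frac3{2\sigma}\cdot2\varepsilon=s\|\mathbf Z\|.$$

Moreover, $(I-P)\mathbf YP'=0$ gives $\|\mathbf ZP'\|=\|(I-P)\mathbf EP'\|\le\|Q_t\mathbf e\|$. The two estimates prove (4).

Finally, $\mathbf H_{\mathbf r}(\mathbf y)-\mathbf u=\Pi\mathbf e-\sum_tQ_t\mathbf u$ is an orthogonal sum, so the claim follows from (1) and (4). ∎

### 2.4 Tangent spaces

For $\mathbf v=\tau(\mathbf B)$ in orthonormal representation, let $\mathcal T_{\mathbf v}$ be the range of the derivative $\tau'(\mathbf B)$. If $\mathbf v$ has rank exactly $\mathbf r$, this is the tangent space of the manifold of tensors of rank $\mathbf r$ [10]. At tensors of lower rank it depends on the representation, and our statements hold for every choice.

Varying the root component shows that $\mathbf v\in W_D\subset\mathcal T_{\mathbf v}$. For $\alpha\ne D$, write $\mathbf V^\alpha=\mathbf F_\alpha\mathbf C$. Varying $\mathbf B_\alpha$ shows that $\mathcal T_{\mathbf v}$ contains every tensor whose $\alpha$-matricisation has its columns in $W_\alpha$ and its rows in the row space of $\mathbf V^\alpha$. By the product rule, every element of $\mathcal T_{\mathbf v}$ has an $\alpha$-matricisation of the form $\mathbf F'\mathbf C+\mathbf F_\alpha\mathbf C'$. Thus $\mathcal T_{\mathbf v}\subset\mathcal M_{\le2\mathbf r}$.

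For matrices of exact rank, the next estimate is due to Wei, Cai, Chan and Leung [19]. Versions for tensors with order-dependent constants appear in [10, 12].

**Lemma 4.** *Let $\mathbf u\ne0$, $\mathbf v\in\mathcal M_{\le\mathbf r}$ and $\varepsilon=\|\mathbf u-\mathbf v\|\le\sigma=\sigma(\mathbf u)$. Then $\operatorname{dist}(\mathbf u,\mathcal T_{\mathbf v})\le\varepsilon^2/\sigma$.*

*Proof.* We use the projections (1) associated with $\mathbf v$. For $\alpha=\alpha_t$, let $\mathbf Z_t$ be the $\alpha$-matricisation of $Q_t\mathbf u$, and let $P'_t$ project onto the row space of $\mathbf V^\alpha$. Then $\mathbf Z_tP'_t$ represents an element of $\mathcal T_{\mathbf v}$. Since $\mathbf V^\alpha\mathbf R_t=\mathbf V^\alpha$, the remainder $\mathbf Z_t(I-P'_t)$ represents an element of the range of $Q_t$. As $\Pi\mathbf u\in\mathcal T_{\mathbf v}$, we obtain

$$\operatorname{dist}(\mathbf u,\mathcal T_{\mathbf v})^2\le\sum_t\|\mathbf Z_t(I-P'_t)\|^2.$$

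Each row of $\mathbf Z_t$ has the form $\mathbf R_t\mathbf g$, where $\mathbf g=(\mathbf U^\alpha)^T\mathbf a$ and $\mathbf a$ lies in the column space of $\mathbf U^\alpha$. Put $\mathbf h=(\mathbf U^\alpha-\mathbf V^\alpha)^T\mathbf a$. Then $\|\mathbf h\|\le\varepsilon\|\mathbf a\|\le(\varepsilon/\sigma)\|\mathbf g\|$. The vector $\mathbf g-\mathbf h$ lies in the row space of $\mathbf V^\alpha$ and is fixed by $\mathbf R_t$. Using $\varepsilon\le\sigma$, we get

$$\|(I-P'_t)\mathbf R_t\mathbf g\|^2\le\|\mathbf R_t\mathbf h\|^2=\|\mathbf h\|^2-\|(I-\mathbf R_t)\mathbf g\|^2\le\frac{\varepsilon^2}{\sigma^2}\|\mathbf R_t\mathbf g\|^2.$$

Sum over the rows and over $t$, and use $\sum_t\|\mathbf Z_t\|^2=\|(I-\Pi)(\mathbf u-\mathbf v)\|^2\le\varepsilon^2$. ∎

## 3 Metric entropy of hierarchical tensors

### 3.1 Covering numbers

The convergence analysis needs an isometry only on the set

$$\mathcal K_{\mathbf r}=\{\boldsymbol\xi+\mathbf u:\ \boldsymbol\xi\in\mathcal T_{\mathbf v},\ \mathbf u,\mathbf v\in\mathcal M_{\le\mathbf r}\}\subset\mathcal M_{\le3\mathbf r},$$

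where all orthonormal representations of $\mathbf v$ are allowed. The two summands may nearly cancel, so we do not construct nets for their components. We use linear independence instead.

**Proposition 5.** *For $0<\varepsilon\le1$, the set of unit tensors in $\mathcal K_{\mathbf r}$ has an $\varepsilon$-net with at most $2\exp(6\Lambda+12p\log(2/\varepsilon))$ elements.*

*Proof.* The set $\mathcal K_{\mathbf r}$ lies in the range of the map

$$f(\mathbf B,\mathbf B',\mathbf B'')=\tau'(\mathbf B)[\mathbf B']+\tau(\mathbf B'').$$

This map is linear in each block $(\mathbf B_\alpha,\mathbf B'_\alpha,\mathbf B''_\alpha)$ of $3p_\alpha$ variables.

Let $\mathbf x_1,\dots,\mathbf x_J\in\mathcal K_{\mathbf r}$, $J\ge2$, be unit tensors with $\|\mathbf x_i\pm\mathbf x_j\|\ge\varepsilon$ for $i\ne j$ and both signs. Then $|\langle\mathbf x_i,\mathbf x_j\rangle|\le e^{-\varepsilon^2/2}$. Put $k=\lceil2\varepsilon^{-2}\log J\rceil$. The Gram matrix of the tensor powers $\mathbf x_i^{\otimes k}$ has unit diagonal, and its other entries have modulus at most $1/J$. These powers are therefore linearly independent.

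On the other hand, $f^{\otimes k}$ is a vector-valued polynomial, homogeneous of degree $k$ in each block. Its values lie in the span of its coefficients. Counting monomials gives

$$J\le\prod_\alpha\binom{k+3p_\alpha}{3p_\alpha}\le\prod_\alpha\Big(\frac{e(k+3p)}{3p_\alpha}\Big)^{3p_\alpha},$$

that is, $\log J\le3\Lambda+3p\log(1+k/(3p))$. With $x=(\log J)/(3p)$ we have

$$1+\frac k{3p}\le2\varepsilon^{-2}(1+x)\le4\varepsilon^{-2}e^{x/2}.$$

It follows that $\log J\le3\Lambda+6p\log(2/\varepsilon)+\frac12\log J$. A maximal family of this kind, together with its negatives, is the required net. ∎

### 3.2 Free nodes

For the lower bound we first identify nodes whose components can be chosen uniformly at random and have many directions in which to move. Put $\theta=7/8$. We will use that

$$r_\alpha\ge2\quad\Longrightarrow\quad M_\alpha\ge2.\tag{5}$$

Indeed, if $M_\alpha=1$, the father $\gamma$ satisfies $N_\gamma=r_\alpha\le r_\gamma\le N_\gamma$ by (R1). By (R2) it is the root, and so $r_\alpha=1$.

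A node $\alpha\ne D$ is *saturated* if $r_\alpha>\theta N_\alpha$. Since $N_\alpha\ge2$ for all $\alpha\ne D$, a saturated node has $r_\alpha\ge2$.

A son $\alpha$ of $\gamma$ is *heavy* if $r_\gamma\ge2$ and $r_\alpha>\theta r_\gamma M_\alpha$. In this case $M_\alpha\ge2$ by (5), and hence

$$r_\gamma<\tfrac47r_\alpha,\qquad M_\alpha<\tfrac47r_\alpha.\tag{6}$$

Thus a node has at most one heavy son, and the father of a heavy son is not saturated.

A node is *splitting* if it has a heavy son that is not saturated. A node is *free* if it is neither saturated nor splitting and $N_\alpha\ge2$. Every free node satisfies $r_\alpha\le\theta N_\alpha$. Each node is of exactly one of the three types saturated, splitting and free, except for the root when $N_D=1$.

**Lemma 6.** *The free nodes satisfy $\sum_{\alpha\text{ free}}\omega(p_\alpha)\ge c\Lambda$.*

*Proof.* Give the edge between $\alpha$ and its father the label $r_\alpha$. For an interior node $\nu$, the number $p_\nu$ is the product of the labels of the edges at $\nu$.

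Draw an arrow from each saturated node to its father, and from each splitting node to its heavy son. If $\nu$ has an outgoing arrow, let $a(\nu)$ be its label. Then $a(\nu)\ge2$ and $p_\nu<a(\nu)^2/\theta$. No edge carries two opposite arrows. Following arrows therefore always leads to a node without an outgoing arrow. This node is free, since it meets an edge with label at least $2$.

Let $\nu$ be an interior node with an outgoing arrow. Let $a_1,\dots,a_k$ be those labels on its other edges that are at least $2$. We have $k\ge2$: for a saturated node this follows from (5), and for a splitting node from $r_\nu\ge2$ and $M_\alpha\ge2$, where $\alpha$ is the heavy son. Also $\prod_ja_j<a(\nu)/\theta$. Consequently,

$$\sum_ja_j^{3/2}\le k\,2^{-3(k-1)/2}\prod_ja_j^{3/2}\le2^{-1/2}\theta^{-3/2}a(\nu)^{3/2}\le\tfrac78a(\nu)^{3/2}.$$

A leaf with an outgoing arrow has no incoming arrow. By induction along the arrows, every node $\nu$ with an outgoing arrow thus satisfies

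$$\sum_\mu a(\mu)^{3/2}\le8\,a(\nu)^{3/2},\tag{7}$$

where $\mu$ runs through $\nu$ and all nodes whose path of arrows reaches $\nu$.

Now let $\nu$ be free, and let $a_1\ge a_2\ge\cdots$ be the labels of its incoming arrows. Their product is at most $p_\nu$, and each is at most $p_\nu^{1/2}$ by (R1). Hence there are at most $\log_2p_\nu$ of them, and $a_j\le p_\nu^{1/3}$ for $j\ge3$. This gives

$$\sum_ja_j^{3/2}\le2p_\nu^{3/4}+p_\nu^{1/2}\log_2p_\nu\le Cp_\nu^{3/4}.$$

By (7), the ratios $x_\mu=p_\mu/p_\nu$, taken over all nodes $\mu$ whose path ends at $\nu$, satisfy $\sum_\mu x_\mu^{3/4}\le C$. In particular they are bounded, and so

$$\omega(p_\mu)\le x_\mu\big(1+\log_+(1/x_\mu)\big)\,\omega(p_\nu)\le Cx_\mu^{3/4}\,\omega(p_\nu).$$

Summing over $\mu$ and $\nu$ accounts for all nodes except possibly a root with $N_D=1$. Its weight $\omega(1)$ is at most the weight of any other node, because $\omega$ is increasing on $[1,p]$. ∎

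### 3.3 A random tensor with flat spectra

We define a random unit tensor $\mathbf u=\tau(\mathbf B)$. Its components are independent, and all of them, including the one at the root, have orthonormal columns. If $\gamma$ is not splitting, $\mathbf B_\gamma$ is uniformly distributed among such matrices.

For the splitting nodes we use deterministic probability vectors $\pi^\alpha\in\mathbb R^{r_\alpha}$ with entries at most $3/r_\alpha$, defined from the root downwards. The vector $\pi^\alpha$ is uniform unless $\alpha$ is the heavy son of a splitting node $\gamma$. In that case put

$$k_j=\max\{1,\lceil r_\alpha\pi^\gamma_j/3\rceil\},\qquad j=1,\dots,r_\gamma.$$

Then $k_j\le M_\alpha$ by (R1), and $\sum_jk_j\le r_\alpha/3+r_\gamma\le r_\alpha$ by (6). Choose disjoint sets $I_j\subset\{1,\dots,r_\alpha\}$ with $|I_j|=k_j$. Put $\pi^\alpha_i=\pi^\gamma_j/k_j$ for $i\in I_j$, and let the remaining entries be zero. All entries are again at most $3/r_\alpha$.

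The columns of the component at this splitting node are

$$\mathbf B_\gamma\mathbf e_j=k_j^{-1/2}\sum_{i\in I_j}\mathbf e_i\otimes\mathbf f_i\in\mathbb R^{r_\alpha}\otimes\mathbb R^{M_\alpha}.\tag{8}$$

Here $(\mathbf f_i)_{i\in I_j}$ is a uniformly distributed orthonormal system in $\mathbb R^{M_\alpha}$, drawn independently for each $j$.

**Lemma 7.** *For every node $\alpha$, the random tensor satisfies $r_\alpha\,\mathbb E\|\mathbf U^\alpha(\mathbf U^\alpha)^T\|^2\le200$.*

*Proof.* We have $\mathbf U^\alpha(\mathbf U^\alpha)^T=\mathbf F_\alpha\mathbf G_\alpha\mathbf F_\alpha^T$, where $\mathbf G_\alpha$ is positive semidefinite with trace one. Here $\mathbf G_D=1$. For a son $\alpha$ of $\gamma$, the matrix $\mathbf G_\alpha$ is the partial trace of $\mathbf B_\gamma\mathbf G_\gamma\mathbf B_\gamma^T$ over $\mathbb R^{M_\alpha}$. In particular, $\mathbf G_\gamma$ is independent of $\mathbf B_\gamma$. Put

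$$q_\alpha=r_\alpha\,\mathbb E\|\mathbf G_\alpha\|^2,\qquad o_\alpha=r_\alpha\sum_{i\ne i'}\mathbb E\,\mathbf G_\alpha(i,i')^2.$$

*Step 1: a moment estimate.* Let $\mathbf X_i\in\mathbb R^{a\times M}$ be uniformly distributed on the Frobenius unit sphere. Suppose that any two of them are either independent or form a uniformly distributed orthonormal pair. We claim that every probability vector $\lambda$ satisfies

$$a\,\mathbb E\Big\|\sum_i\lambda_i\mathbf X_i\mathbf X_i^T\Big\|^2\le2+\frac aM\|\lambda\|^2.\tag{9}$$

Normalizing a Gaussian matrix gives

$$\mathbb E\|\mathbf X_i\mathbf X_i^T\|^2=\frac{a+M+1}{aM+2}\le\frac1M+\frac2a.$$

The mixed term $\mathbb E\langle\mathbf X_i\mathbf X_i^T,\mathbf X_j\mathbf X_j^T\rangle$ equals $1/a$ for an independent pair. For an orthonormal pair it is at most $1/a$. To see this, extend the pair to a uniformly distributed orthonormal basis. Such a basis satisfies $\sum_j\mathbf X_j\mathbf X_j^T=M\mathbf I$, so for fixed $i$ the $aM$ terms have average $1/a$. The term $j=i$ is at least $1/a$, and the others are all equal. This proves (9).

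*Step 2: the diagonal entries.* We claim that $\mathbb E\,\mathbf G_\alpha(i,i)^2\le3(\pi^\alpha_i)^2$. If $\alpha$ is not the heavy son of a splitting node, the law of $\mathbf G_\alpha$ is invariant under orthogonal conjugation. Then $\mathbf G_\alpha(i,i)$ is distributed as $\sum_l\lambda_lg_l^2$, where $\lambda$ is the vector of eigenvalues and $\mathbf g$ is an independent uniform unit vector. Convexity and $\mathbb Eg_l^4\le3/r_\alpha^2$ give the claim.

If $\alpha$ is the heavy son of a splitting node $\gamma$, then (8) gives

$$\mathbf G_\alpha(i,i')=\frac{\mathbf G_\gamma(j,j')\,\langle\mathbf f_i,\mathbf f_{i'}\rangle}{\sqrt{k_jk_{j'}}}\qquad(i\in I_j,\ i'\in I_{j'}),\tag{10}$$

and all other entries vanish. Thus $\mathbf G_\alpha(i,i)=\mathbf G_\gamma(j,j)/k_j$, and the claim passes from $\gamma$ to $\alpha$. Since $\pi^\alpha_i\le3/r_\alpha$, we obtain for all nodes

$$r_\alpha\sum_i\mathbb E\,\mathbf G_\alpha(i,i)^2\le9,\qquad o_\alpha\le q_\alpha\le o_\alpha+9.\tag{11}$$

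*Step 3: induction from the root.* We show that $o_\alpha\le180$ if $\alpha$ is not saturated, and that $o_\alpha\le191$ if it is. By (11) this proves the lemma. We have $o_D=0$. Suppose that the claim holds for $\gamma$.

First let $\gamma$ be splitting, with heavy son $\alpha$. In (10), the off-diagonal entries with $j=j'$ vanish, while $\mathbb E\langle\mathbf f_i,\mathbf f_{i'}\rangle^2=1/M_\alpha$ for $j\ne j'$. Since $\gamma$ is not saturated,

$$o_\alpha=\frac{r_\alpha}{r_\gamma M_\alpha}\,o_\gamma\le o_\gamma\le180.$$

For a brother $\beta$ of $\alpha$ we have $\mathbf G_\beta=\sum_i\mathbf G_\alpha(i,i)\mathbf X_i\mathbf X_i^T$, where $\mathbf X_i$ is $\mathbf f_i$ reshaped to have $r_\beta$ rows. The coefficients are independent of the $\mathbf f_i$. By (9), (11) and (6), $q_\beta\le2+9r_\beta/r_\alpha\le11$.

Now let $\gamma$ not be splitting, and let $\alpha$ be any of its sons. Conditioning on $\mathbf G_\gamma$, diagonalizing it and applying (9) gives

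$$q_\alpha\le2+\frac{r_\alpha}{r_\gamma M_\alpha}\,q_\gamma,$$

where the fraction is at most one by (R1). If $r_\gamma=1$, then $q_\gamma=1$ and $q_\alpha\le3$. If $r_\gamma\ge2$ and $\alpha$ is not heavy, then $q_\alpha\le2+\frac78\cdot200\le180$. If $\alpha$ is heavy, then it is saturated and $\gamma$ is not, so $q_\alpha\le2+189=191$. ∎

### 3.4 Packing numbers

Call a node $\alpha$ *flat* for a unit tensor $\mathbf x$ if $r_\alpha\|\mathbf X^\alpha(\mathbf X^\alpha)^T\|^2\le800$. Let $\Lambda(\mathbf x)$ be the sum of $\omega(p_\alpha)$ over the free nodes that are flat for $\mathbf x$.

**Lemma 8.** *There is a universal constant $c_0>0$ such that, for every fixed unit tensor $\mathbf x$ and $0<\eta\le1/5$, the random tensor $\mathbf u$ satisfies*

$$\mathbb P\big(1-\langle\mathbf u,\mathbf x\rangle^2\le\eta^2\big)\le\exp\big(\eta^2p-c_0\Lambda(\mathbf x)\big).$$

*Proof.* We use the nested projections of $\mathbf u$ and add a last step with $\alpha_{L+1}=D$ and $S_D=\operatorname{span}\{\mathbf u\}$. The losses $\ell_t=\|Q_t\mathbf x\|^2$ then satisfy

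$$\sum_{t=1}^{L+1}\ell_t=1-\langle\mathbf u,\mathbf x\rangle^2.$$

Let $\mathcal F_t$ be the $\sigma$-algebra generated by $\mathbf B_{\alpha_1},\dots,\mathbf B_{\alpha_t}$. The event $\Omega_t=\{\sum_{s<t}\ell_s\le\eta^2\}$ belongs to $\mathcal F_{t-1}$. We claim that, if $\alpha=\alpha_t$ is free and flat for $\mathbf x$, then

$$\mathbb E[e^{-p\ell_t}\mid\mathcal F_{t-1}]\le e^{-c_0\omega(p_\alpha)}\quad\text{on }\Omega_t.\tag{12}$$

The probability in the lemma is at most $e^{\eta^2p}\,\mathbb E\prod_t\mathbf 1_{\Omega_t}e^{-p\ell_t}$. Hence the lemma follows from (12) by successive conditioning.

To prove (12), write $r=r_\alpha$, $N=N_\alpha$ and $k=\lfloor r/3200\rfloor+1$. By flatness and the Cauchy–Schwarz inequality, the $k-1$ largest eigenvalues of $\mathbf X^\alpha(\mathbf X^\alpha)^T$ sum to at most $1/2$. So $\mathbf X^\alpha$ has distance at least $1/\sqrt2$ from the matrices of rank less than $k$. On $\Omega_t$ we have $\|\mathbf x-\Pi_{t-1}\mathbf x\|\le1/5$. The $\alpha$-matricisation $\mathbf Y$ of $\Pi_{t-1}\mathbf x$ therefore has distance at least $1/2$ from these matrices.

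Let $\boldsymbol\Gamma\in\mathbb R^{N\times N}$ represent $\mathbf Y\mathbf Y^T$ in the orthonormal basis of $W_\alpha$ given by $\bigotimes_\beta\mathbf F_\beta$, or in the standard basis if $\alpha$ is a leaf. This matrix is $\mathcal F_{t-1}$-measurable, and

$$\ell_t=\operatorname{tr}\big((\mathbf I-\mathbf B_\alpha\mathbf B_\alpha^T)\boldsymbol\Gamma\big).$$

Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ satisfy $\sum_{j\ge k}\lambda_j\ge1/4$. It follows that $\sum_j\min\{4k\lambda_j,1\}\ge k$: use the indices $j\le k$ if $4k\lambda_k\ge1$, and the indices $j\ge k$ otherwise. Thus $4k\boldsymbol\Gamma$ dominates a symmetric matrix with spectrum in $[0,1]$ and trace $k$. Such a matrix is a convex combination of orthogonal projections of rank $k$.

The component $\mathbf B_\alpha$ is uniformly distributed and independent of $\mathcal F_{t-1}$. Convexity and orthogonal invariance give

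$$\mathbb E[e^{-p\ell_t}\mid\mathcal F_{t-1}]\le\mathbb E\exp\Big(-\frac p{4k}\sum_{j=1}^k\|P_0\mathbf g_j\|^2\Big),\tag{13}$$

where $P_0$ is a fixed orthogonal projection of rank $N-r$, and $\mathbf g_1,\dots,\mathbf g_k$ is a uniformly distributed orthonormal system in $\mathbb R^N$.

Given its predecessors, $\mathbf g_j$ is uniform on the sphere of a subspace of dimension $N'=N-j+1$. This subspace contains a subspace of the range of $P_0$ of dimension $h=N-r-k+1$. Since $r\le7N/8$, we have $h\ge N/16$. Let $b\le\|P_0\mathbf g_j\|^2$ be the squared norm of the projection of $\mathbf g_j$ onto that subspace. The product of $b$ with an independent $\chi^2_{N'}$ variable has the law $\chi^2_h$. Jensen's inequality therefore gives, conditionally and for $s>0$,

$$\mathbb Ee^{-sb}\le\mathbb Ee^{-s\chi_h^2/N'}=(1+2s/N')^{-h/2}\le(1+2s/N)^{-N/32}.$$

Hence (13) is at most $(1+p/y)^{-y/64}$, where $y=2kN\ge p_\alpha/1600$. The function $y\log(1+p/y)$ is increasing, so (12) holds with $c_0=1/(64\cdot1600)$. ∎

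**Theorem 9 (Packing).** *There are universal constants $c,\eta>0$ such that, in every reduced format, there exist unit tensors $\mathbf x_1,\dots,\mathbf x_J\in\mathcal M_{\le\mathbf r}$ with*

$$\log(1+J)\ge c\Lambda\qquad\text{and}\qquad1-\langle\mathbf x_i,\mathbf x_j\rangle^2>\eta^2\quad(i\ne j).$$

*Proof.* By Lemma 7 and Markov's inequality, each node fails to be flat for $\mathbf u$ with probability at most $1/4$. By Markov's inequality again, with probability at least $1/2$ the flat free nodes carry at least half the weight of all free nodes. By Lemma 6, there is thus a universal constant $c_1>0$ such that the set

$$\mathcal G=\{\mathbf x\in\mathcal M_{\le\mathbf r}:\|\mathbf x\|=1,\ \Lambda(\mathbf x)\ge c_1\Lambda\}$$

satisfies $\mathbb P(\mathbf u\in\mathcal G)\ge1/2$.

Put $\eta^2=\min\{1/25,c_0c_1/2\}$, and choose a maximal family $\mathbf x_1,\dots,\mathbf x_J$ in $\mathcal G$ with the required separation. The sets $\{\mathbf x:1-\langle\mathbf x,\mathbf x_i\rangle^2\le\eta^2\}$ cover $\mathcal G$. Lemma 8 and $p\le\Lambda$ give $1/2\le Je^{-c_0c_1\Lambda/2}$. The claim follows from $(1+J)^2\ge2J$. ∎

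## 4 Recovery of hierarchical tensors

### 4.1 The Riemannian gradient iteration

We observe $\mathbf b=\mathcal A\mathbf u+\mathbf w$, where $\mathbf u\in\mathcal M_{\le\mathbf r}$ and $\mathbf w\in\mathbb R^m$ is arbitrary noise. The tuple $\mathbf r$ only has to be an upper bound for the rank of $\mathbf u$. Starting from $\mathbf u^0\in\mathcal M_{\le\mathbf r}$ in any orthonormal representation, we compute

$$\mathbf z^{k+1}=\mathbf u^k+P_{\mathcal T_{\mathbf u^k}}\mathcal A^*(\mathbf b-\mathcal A\mathbf u^k),\qquad\mathbf u^{k+1}=\mathbf H_{\mathbf r}(\mathbf z^{k+1}).\tag{14}$$

This is the RGI of [15] with step size one and with the truncation as retraction. By the convention of Section 2.4, it remains defined when an iterate loses rank.

### 4.2 Restricted isometry property

**Definition 10.** The constant $\delta_{\mathbf r}$ of $\mathcal A$ is the smallest $\delta$ such that

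$$(1-\delta)\|\mathbf x\|^2\le\|\mathcal A\mathbf x\|^2\le(1+\delta)\|\mathbf x\|^2$$

for all $\mathbf x\in\mathcal M_{\le\mathbf r}$. The constant $\delta^+_{\mathbf r}$ is defined in the same way with $\mathcal K_{\mathbf r}$ in place of $\mathcal M_{\le\mathbf r}$.

We have $\delta_{\mathbf r}\le\delta^+_{\mathbf r}\le\delta_{3\mathbf r}$. A *Gaussian measurement map* has independent $\mathcal N(0,1/m)$ entries.

We use three standard results. Let $K$ be a set of unit vectors, and let $w(K)=\mathbb E\sup_{\mathbf x\in K}\langle\mathbf g,\mathbf x\rangle$ for a standard Gaussian vector $\mathbf g$.

- *Dudley's inequality* [18, Chapter 8]: $w(K)\le C\int_0^1\sqrt{\log N(K,\varepsilon)}\,d\varepsilon$, where $N(K,\varepsilon)$ is the covering number.
- *Sudakov's inequality* [18, Chapter 7]: centered, jointly Gaussian variables $Z_1,\dots,Z_J$ with pairwise $L^2$ distances at least $a$ satisfy $\mathbb E\max_iZ_i\ge ca\sqrt{\log J}$.
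- *The matrix deviation inequality* [8], [18, Chapter 9]: a Gaussian measurement map satisfies $\sup_{\mathbf x\in K}|\|\mathcal A\mathbf x\|-1|\le C(w(K)+s)/\sqrt m$ with probability at least $1-2e^{-s^2}$.

**Theorem 11 (Sharp TRIP bound).** *Let $\delta,\varepsilon\in(0,1)$.*

- (a) *If $m\ge C\delta^{-2}(\Lambda+\log(1/\varepsilon))$, then a Gaussian measurement map satisfies $\delta_{\mathbf r}\le\delta^+_{\mathbf r}\le\delta$ with probability at least $1-\varepsilon$.*
- (b) *If a Gaussian measurement map satisfies $\delta_{\mathbf r}\le\delta$ with probability at least $9/10$, then $m\ge c\delta^{-2}\Lambda$.*
- (c) *Every linear map with $\delta^+_{\mathbf r}\le\delta$ or $\delta_{2\mathbf r}\le\delta$ has $m\ge c\Lambda/\log\frac e{1-\delta}$.*

*Proof.* (a) Let $K$ be the set of unit tensors in $\mathcal K_{\mathbf r}$. Proposition 5, Dudley's inequality and $p\le\Lambda$ give $w(K)\le C\sqrt\Lambda$. By the matrix deviation inequality, $|\|\mathcal A\mathbf x\|-1|\le\delta/3$ on $K$ with the stated probability. This implies $\delta^+_{\mathbf r}\le\delta$.

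(b) Let $\mathbf x_1,\dots,\mathbf x_J$ be as in Theorem 9, and let $\mathcal A'$ be an independent copy of $\mathcal A$. Both maps $\mathcal A_\pm=(\mathcal A\pm\mathcal A')/\sqrt2$ are Gaussian measurement maps. Hence, with probability at least $8/10$, all the variables

$$Z_i=\langle\mathcal A\mathbf x_i,\mathcal A'\mathbf x_i\rangle=\tfrac12\big(\|\mathcal A_+\mathbf x_i\|^2-\|\mathcal A_-\mathbf x_i\|^2\big)$$

have modulus at most $\delta$.

For $c_2=1/(400e)$, the Chernoff bound gives $\mathbb P(\|\mathcal A\mathbf x_i\|^2<c_2)\le(ec_2)^{m/2}\le1/20$. So with probability at least $9/10$, the set $I=\{i:\|\mathcal A\mathbf x_i\|^2\ge c_2\}$ has at least $J/2$ elements. By Fubini's theorem we can fix $\mathcal A$ such that $|I|\ge J/2$ and

$$\mathbb P_{\mathcal A'}\big(\max_i|Z_i|\le\delta\big)\ge7/10.$$

The $Z_i$ are now centered and jointly Gaussian. By the last display, their standard deviations are at most $C\delta$, and the median of $\max_i|Z_i|$ is at most $\delta$. Gaussian concentration gives $\mathbb E\max_i|Z_i|\le C\delta$.

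For distinct $i,j\in I$,

$$m\,\mathbb E(Z_i-Z_j)^2=\|\mathcal A\mathbf x_i\otimes\mathbf x_i-\mathcal A\mathbf x_j\otimes\mathbf x_j\|^2\ge\|\mathcal A\mathbf x_i\|^2\big(1-\langle\mathbf x_i,\mathbf x_j\rangle^2\big)\ge c_2\eta^2.$$

The first inequality follows by projecting the second factor onto $\mathbf x_j^\perp$. Also $m\,\mathbb EZ_i^2\ge c_2$ for $i\in I$. Sudakov's inequality, applied to these variables together with the zero variable, yields

$$C\delta\ge c\sqrt{\log(1+J/2)/m}.$$

Since $2\log(1+J/2)\ge\log(1+J)\ge c\Lambda$, this proves (b).

(c) The differences $\mathbf x_i-\mathbf x_j$ lie in $\mathcal K_{\mathbf r}\cap\mathcal M_{\le2\mathbf r}$ and have norm at least $\eta$. The points $\mathcal A\mathbf x_i$ therefore lie in the ball of radius $\sqrt2$ and have mutual distances at least $\eta\sqrt{1-\delta}$. Comparing volumes gives $J\le\big(1+2\sqrt2/(\eta\sqrt{1-\delta})\big)^m$, and (c) follows. ∎

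The matrix deviation inequality also holds for independent isotropic subgaussian rows, scaled by $m^{-1/2}$ [8]. Part (a) thus extends to such maps, with $C$ depending on the subgaussian norm.

### 4.3 Convergence results

We begin with a deterministic theorem. It applies in particular under the hypothesis $\delta_{3\mathbf r}<1$ of [15], and it requires no distance from the tensors of lower rank.

**Theorem 12 (Robust local convergence).** *Let $\delta^+_{\mathbf r}\le\delta<\rho<1$ and $0\ne\mathbf u\in\mathcal M_{\le\mathbf r}$. Put*

$$\varepsilon_*=\tfrac16\sqrt{\rho^2-\delta^2}\;\sigma(\mathbf u).$$

*If $\|\mathbf u^0-\mathbf u\|\le\varepsilon_*$ and $\|\mathbf w\|\le(1-\rho)\varepsilon_*/2$, then the iterates (14) satisfy*

$$\|\mathbf u^{k+1}-\mathbf u\|\le\rho\|\mathbf u^k-\mathbf u\|+2\|\mathbf w\|\qquad\text{for all }k\ge0.\tag{15}$$

*Proof.* Put $t=\varepsilon_*/\sigma(\mathbf u)\le1/6$. Since $\delta^2+10t^2\le\rho^2$, we have

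$$\delta^2+t^2\le\rho^2(1-9t^2).\tag{16}$$

Assume inductively that $\varepsilon=\|\mathbf u^k-\mathbf u\|\le\varepsilon_*$, and write $P=P_{\mathcal T_{\mathbf u^k}}$. Since $P\mathbf u^k=\mathbf u^k$,

$$\mathbf z^{k+1}-\mathbf u=P(I-\mathcal A^*\mathcal A)(\mathbf u^k-\mathbf u)-(I-P)\mathbf u+P\mathcal A^*\mathbf w.$$

The linear space $\mathcal T_{\mathbf u^k}+\mathbb R\mathbf u$ lies in $\mathcal K_{\mathbf r}$ and contains $\mathbf u^k-\mathbf u$. The compression of $I-\mathcal A^*\mathcal A$ to this space has norm at most $\delta$, so the first term has norm at most $\delta\varepsilon$. The second term is orthogonal to the first, and it has norm at most $t\varepsilon$ by Lemma 4. The third has norm at most $\sqrt{1+\delta}\,\|\mathbf w\|$.

Using (16) and $1-9t^2\ge3/4$, we obtain

$$\|\mathbf z^{k+1}-\mathbf u\|\le\sqrt{\delta^2+t^2}\,\varepsilon+\sqrt2\,\|\mathbf w\|\le\sqrt{1-9t^2}\,\big(\rho\varepsilon+2\|\mathbf w\|\big).$$

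By assumption, $\rho\varepsilon+2\|\mathbf w\|\le\varepsilon_*=t\sigma(\mathbf u)$. Lemma 3 therefore applies and gives (15). In particular $\|\mathbf u^{k+1}-\mathbf u\|\le\varepsilon_*$, which completes the induction. ∎

Iterating (15) gives $\|\mathbf u^k-\mathbf u\|\le\rho^k\|\mathbf u^0-\mathbf u\|+2\|\mathbf w\|/(1-\rho)$. If the measured tensor $\mathbf x$ is only close to $\mathbf u\in\mathcal M_{\le\mathbf r}$, the theorem applies with $\mathbf w+\mathcal A(\mathbf x-\mathbf u)$ in place of $\mathbf w$.

Without noise, the iteration converges whenever $\|\mathbf u^0-\mathbf u\|<\frac16\sqrt{1-\delta^2}\,\sigma(\mathbf u)$. For every $d$ and every $\delta\in(0,1)$, this statement becomes false if $1/6$ is replaced by $2$, already for rank one. To see this, take unit vectors $\mathbf a,\mathbf a'\in\mathbb R^2$ at an angle $\varphi\in(0,\pi/2)$ and a unit rank one tensor $\mathbf c$ in the modes $3,\dots,d$. Put

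$$\mathbf u=\mathbf a\otimes\mathbf a\otimes\mathbf c,\qquad\mathbf v=\cos^2\!\varphi\;\mathbf a'\otimes\mathbf a'\otimes\mathbf c,\qquad\mathbf e=\mathbf u-\mathbf v,\qquad P=P_{\mathcal T_{\mathbf v}}.$$

Then $\sigma(\mathbf u)=1$, $\|\mathbf e\|^2=1-\cos^4\varphi$ and $\|(I-P)\mathbf e\|=\sin^2\varphi$. The number $\delta=\|P\mathbf e\|/\|\mathbf e\|$ satisfies $1-\delta^2=\sin^2\varphi/(1+\cos^2\varphi)$. It thus takes every value in $(0,1)$, and $\|\mathbf e\|<2\sqrt{1-\delta^2}$. Choose a reflection $O$ of $\mathcal H_d$ with $\delta O\mathbf e=P\mathbf e$, and let $\mathcal A=(I-\delta O)^{1/2}$. All isometry constants of $\mathcal A$ are at most $\delta$. But $P\mathcal A^*\mathcal A\mathbf e=0$, so $\mathbf v\ne\mathbf u$ is a fixed point of (14).

We can now state the main result.

**Theorem 13 (Optimal number of measurements).** *There are universal constants $c,C>0$ such that the following holds for every reduced format, all $\rho,\varepsilon\in(0,1)$ and a Gaussian measurement map $\mathcal A:\mathcal H_d\to\mathbb R^m$.*

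(a) *Suppose that*

$$m\ge C\rho^{-2}\Big(\sum_{\alpha\in\mathbb T}p_\alpha\log\frac{ep}{p_\alpha}+\log\frac1\varepsilon\Big).$$

*Then, with probability at least $1-\varepsilon$, the estimate (15) holds simultaneously for all $0\ne\mathbf u\in\mathcal M_{\le\mathbf r}$, all $\mathbf u^0\in\mathcal M_{\le\mathbf r}$ and all $\mathbf w$ with*

$$\|\mathbf u^0-\mathbf u\|\le\frac{\rho\,\sigma(\mathbf u)}7,\qquad\|\mathbf w\|\le\frac{\rho(1-\rho)\,\sigma(\mathbf u)}{14}.$$

(b) *Conversely, let $\mathbf w=0$. Suppose that, with probability at least $9/10$, every $0\ne\mathbf u\in\mathcal M_{\le\mathbf r}$ has a neighborhood in $\mathcal M_{\le\mathbf r}$, however small, in which all initial tensors satisfy $\|\mathbf u^1-\mathbf u\|\le\rho\|\mathbf u^0-\mathbf u\|$. Then*

$$m\ge c\rho^{-2}\sum_{\alpha\in\mathbb T}p_\alpha\log\frac{ep}{p_\alpha}.$$

*Proof.* For (a), apply Theorem 11(a) and Theorem 12 with $\delta=\rho/2$, and note that $\sqrt3/12>1/7$.

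For (b), fix a map $\mathcal A$ with the stated contraction property, and fix a unit tensor $\mathbf u=\tau(\mathbf B)$ in orthonormal representation. For small $s>0$, let $\mathbf u^0=(1+s)\mathbf u$ be obtained by scaling the root component. Then $\mathcal T_{\mathbf u^0}=\mathcal T_{\mathbf u}$, and

$$\mathbf z^1=\mathbf u+s\boldsymbol\xi,\qquad\boldsymbol\xi=P_{\mathcal T_{\mathbf u}}(I-\mathcal A^*\mathcal A)\mathbf u.$$

Write $\boldsymbol\xi=\tau'(\mathbf B)[\mathbf B']$. Then $\tau(\mathbf B+s\mathbf B')=\mathbf z^1+O(s^2)$, so $\mathbf z^1$ has distance $O(s^2)$ from $\mathcal M_{\le\mathbf r}$. By (3), $\mathbf u^1-\mathbf u=s\boldsymbol\xi+O(s^2)$. Letting $s\to0$ in the contraction inequality gives

$$\rho\ge\|\boldsymbol\xi\|\ge|\langle\boldsymbol\xi,\mathbf u\rangle|=\big|1-\|\mathcal A\mathbf u\|^2\big|.$$

Hence $\delta_{\mathbf r}\le\rho$ with probability at least $9/10$, and Theorem 11(b) applies. ∎

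## 5 Concluding remarks

In every hierarchical format, the quantity $\Lambda=\sum_\alpha p_\alpha\log(ep/p_\alpha)$ determines the number of Gaussian measurements both for the TRIP and for uniform local contraction of the Riemannian gradient iteration. This answers the question in [15] about the logarithmic factors. For a fixed contraction factor, and under the assumptions of Proposition 2, the comparison is as follows.

| Format | Sufficient by [15, 16] | Necessary and sufficient |
|---|---|---|
| Tucker | $((3r)^d+dnr)\log d$ | $r^d+dnr\log d$ |
| Tensor train | $dnr^2\log(dr)$ | $dnr^2\log d$ |
| Binary tree | $(dnr+dr^3)\log(dr)$ | $(dnr+dr^3)\log d$ |

The convergence results are local, and we do not construct an initial guess. Low-degree lower bounds suggest that computing one efficiently from Gaussian measurements requires more measurements [12]. Our lower bounds concern guarantees that hold for all low rank tensors at once, so they do not exclude a smaller number of measurements for one fixed tensor. Sampling of individual entries is not covered, since it does not satisfy the TRIP. Finally, we have not optimized the constants, and the leading constant of the threshold as $d\to\infty$ is not determined here.
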